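\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\es}[1]{[#1]}
\newcommand{\ms}[1]{\llbracket #1\rrbracket}
\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\up}[1]{{\uparrow}^{#1}}
\newcommand{\Up}[1]{{\Uparrow}^{#1}}
\newcommand{\p}[1]{\mathsf{p}^{#1}}
\newcommand{\ty}{\mathsf{type}}
\newcommand{\kd}{\mathsf{kind}}
\newcommand{\ctx}{\;\mathsf{ctx}}
\newcommand{\mctx}{\;\mathsf{mctx}}
\newcommand{\rw}{\Rightarrow}
\newcommand{\ru}[2]{\dfrac{#1}{#2}}
\newcommand{\fn}[1]{\mathsf{#1}\;}
\newcommand{\sh}[1]{\mathsf{shift}^{#1}\,}
\newcommand{\re}{\es\rho\ms\eta}
\newcommand{\aln}{\overset{\mathsf n}{\sim}}
\newcommand{\alw}{\overset{\mathsf w}{\sim}}
\newcommand{\alr}{\overset{\mathsf r}{\sim}}

\title{Soundness of Algorithmic Equality for\\ Contextual Explicit Substitutions, by Rewriting}
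\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler, self-contained proof of Abel and Pientka's theorem that algorithmic equality is sound for LF with explicit substitutions and explicit meta-substitutions. As their validity theorem requires, we take contexts up to conversion and assume that the kinds in the signature are closed. We first introduce a precongruence on raw syntax and show, by one argument, that it contains all the substitution laws. We then use it to prove that products are injective. Subject reduction for the lazy evaluator becomes a calculation in which no context or type appears, and soundness follows by a short induction.

\noindent Keywords: Explicit substitutions, Meta-variables, Logical framework, Algorithmic equality
\end{abstract}

\section{Introduction}

Type checkers for dependent types try to compare terms without carrying out pending substitutions. In contextual modal type theory \cite{NPP}, two kinds of substitution can be pending, one for ordinary variables and one for meta-variables. Abel and Pientka \cite{AP} give a calculus in which both are explicit, an evaluator which delays both, and an untyped equality algorithm built on the evaluator. Their main theorem \cite[Theorem~6]{AP} says that the algorithm is sound: if it identifies two expressions of the same type, they are definitionally equal at that type.

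Most of the work lies in connecting the untyped evaluator with the typed equality. The proof outlined in \cite{AP} uses six typed invariants, to be checked over thirty-one defining clauses with the help of a ten-part inversion theorem. Consider the clause
\[
\fn{whnf}\re\es\sigma M \;=\; \fn{whnf}\es{\fn{env}\rho\;\eta\;\sigma}\ms\eta M .
\]
To maintain the invariants, one inverts the typings of three closures, finds the intermediate contexts, types the result of $\mathsf{env}$, and converts the type of the recursive call.

We avoid this by quantifying over the typing. For raw phrases $t$ and $t'$, write $t\rw t'$ if \emph{every} typing of $t$ yields the equation $t\equiv t'$ in the same context and at the same type. This relation is transitive and can be applied to any subphrase. The whole justification of the clause above is then
\[
\re\es\sigma M\;\rw\;\es\rho\es{\ms\eta\sigma}\ms\eta M\;\rw\;\es{\re\sigma}\ms\eta M .
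\]
The work does not reappear as a separate inversion argument for each substitution law. Up to conversion, a typing of the left side of such a law consists of the premises of that law, so one observation puts all of them in $\rw$. Only $\beta$-reduction needs more, namely injectivity of products. This property is needed but not stated in \cite{AP}, and we prove it using $\rw$ as well.

The ingredients have precedents. Reading machine states as terms with explicit substitutions goes back to Abadi et al.\ \cite{ACCL}; see also \cite{HMP,ABM}. Mu\~noz \cite{Munoz} proves subject reduction for a dependently typed calculus of explicit substitutions. Deriving subject reduction from type-preserving rules and injectivity of products is standard in type theories with rewriting \cite{Blanqui,Saillard}, and $\rw$ is the counterpart of type preservation for a typed equality. Our injectivity proof extends to closures the argument of Harper and Pfenning \cite[Lemmas~11 and~12]{HP}, which exploits the absence of type-level $\lambda$. For theories with universes, Carneiro et al.\ \cite{CC} obtain injectivity from a domain model, which is not needed here. The algorithm descends from Coquand's \cite{Coq,AC}, and our final induction is the usual one, as in \cite{AP}. Lennon-Bertrand \cite{LB} has shown, for Martin-L\"of type theory, that injectivity of type constructors suffices for such an induction. Our contribution is the arrangement that removes typing from the verification of the two-level evaluator.

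In this paper, we first recall the calculus and prove validity, the properties of $\rw$, and injectivity. We then derive subject reduction and soundness, that is, Theorems~5 and~6 of \cite{AP}. No result from the literature is used as a lemma. Throughout, the calculus includes context conversion and the signature is closed. Neither convention is spelled out in \cite{AP}, but its validity theorem fails without them (Section~\ref{sec:eq}). We make no claim about the system without context conversion.

\section{The Calculus: Typing, Equality, and Replacement}\label{sec:calc}

We begin with the syntax of \cite{AP}. Variables $x_n$ and meta-variables $X_n$ are de Bruijn indices, with $n\geq1$.
\[
\begin{array}{llcl}
\text{Sorts} & s &::=& \kd\mid\ty\\
\text{Kinds} & K &::=& \ty\mid\Pi A.K\mid\es\sigma K\mid\ms\theta K\\
\text{Types} & A,B &::=& a\mid A\,M\mid\Pi A.B\mid\es\sigma A\mid\ms\theta A\\
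\text{Terms} & M,N &::=& x_n\mid X_n\mid\lambda M\mid M\,N\mid\es\sigma M\mid\ms\theta M\\
\text{Substitutions} & \sigma,\tau &::=& \up n\mid(\sigma,M)\mid\es\tau\sigma\mid\ms\theta\sigma\\
\text{Meta-substitutions} & \theta &::=& \Up n\mid(\theta,M)\mid\ms\theta\theta'\\
\text{Contexts} & \Gamma,\Psi &::=& \cdot\mid\Gamma,A\\
\text{Meta-contexts} & \Delta &::=& \cdot\mid\Delta,\Psi\triangleright A
\end{array}
\]
Kinds, types and terms are the three \emph{layers}. \emph{Expressions} $E,F,G$ are built from the sorts and the constructors of all three layers. A \emph{phrase} $t,u$ is an expression, a substitution or a meta-substitution. The context $\ms\theta\Psi$ is obtained by applying $\ms\theta$ to each entry of $\Psi$.

We treat the ordinary level and the meta-level together. The letters $f,g$ denote substitutions of either level, and $\cl f t$ is $\es\sigma t$ or $\ms\theta t$. The shift $\p n$ and the variable $v_n$ stand for $\up n$ and $x_n$, or for $\Up n$ and $X_n$, according to the level. Lifting under a binder is given by
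\[
\sigma^+=(\es{\up1}\sigma,x_1),\qquad \theta^+=\theta .
\]

\subsection{Typing rules}

A \emph{typing} $\Theta\vdash t:T$ is one of $\Delta;\Gamma\vdash E:F$, or $\Delta;\Gamma\vdash\sigma:\Psi$, or $\Delta\vdash\theta:\Delta'$. We call $T$ the \emph{classifier}, and in the last two cases also the \emph{domain}. If $\Theta=\Delta;\Gamma$, then $\Theta,A$ is $\Delta;\Gamma,A$. We write
\[
\begin{array}{ll}
\sigma:(\Delta;\Gamma)\to(\Delta;\Psi) & \text{if }\Delta;\Gamma\vdash\sigma:\Psi,\\
\theta:(\Delta;\ms\theta\Psi)\to(\Delta';\Psi)\ \text{ and }\ \theta:\Delta\to\Delta' & \text{if }\Delta\vdash\theta:\Delta'.
\end{array}
\]
On classifiers we put $\cl f\kd=\kd$, $\es\sigma\Psi=\Psi$ and $\ms\theta\Delta=\Delta$. All closure rules are then instances of one rule. Figure~\ref{fig:typing} gives the \emph{formation rules}, one for each constructor.

\begin{figure}[htbp]\small
\begin{gather*}
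\ru{}{\vdash\cdot\mctx}\qquad
\ru{\Delta;\Psi\vdash A:\ty}{\vdash\Delta,\Psi\triangleright A\mctx}\qquad
\ru{\vdash\Delta\mctx}{\Delta\vdash\cdot\ctx}\qquad
\ru{\Delta;\Psi\vdash A:\ty}{\Delta\vdash\Psi,A\ctx}\\[1ex]
\ru{\Delta\vdash\Gamma\ctx}{\Delta;\Gamma\vdash\ty:\kd}\qquad
\ru{\Delta\vdash\Gamma\ctx}{\Delta;\Gamma\vdash a:\Sigma(a)}\qquad
\ru{\Theta,A\vdash F:s}{\Theta\vdash\Pi A.F:s}\qquad
\ru{f:\Theta\to\Theta'\quad\Theta'\vdash t:T}{\Theta\vdash\cl ft:\cl fT}\\[1ex]
\ru{\Theta\vdash A:\ty}{\Theta,A\vdash x_1:\es{\up1}A}\qquad
\ru{\Theta\vdash x_n:A\quad\Theta\vdash B:\ty}{\Theta,B\vdash x_{n+1}:\es{\up1}A}\\[1ex]
\ru{\Delta;\Gamma\vdash A:\ty}{\Delta,\Gamma\triangleright A;\ms{\Up1}\Gamma\vdash X_1:\ms{\Up1}A}\qquad
\ru{\Delta;\Gamma\vdash X_n:A\quad\Delta;\Psi\vdash B:\ty}{\Delta,\Psi\triangleright B;\ms{\Up1}\Gamma\vdash X_{n+1}:\ms{\Up1}A}\\[1ex]
\ru{\Theta,A\vdash M:B\quad\Theta,A\vdash B:\ty}{\Theta\vdash\lambda M:\Pi A.B}\qquad
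\ru{\Theta\vdash E:\Pi A.F\quad\Theta\vdash N:A}{\Theta\vdash E\,N:\es{\up0,N}F}\\[1ex]
\ru{\Delta\vdash\Psi,\Gamma\ctx\quad|\Gamma|=n}{\Delta;\Psi,\Gamma\vdash\up n:\Psi}\qquad
\ru{\Delta;\Gamma\vdash\sigma:\Psi\quad\Delta;\Psi\vdash A:\ty\quad\Delta;\Gamma\vdash M:\es\sigma A}{\Delta;\Gamma\vdash(\sigma,M):\Psi,A}\\[1ex]
\ru{\vdash\Delta,\Delta'\mctx\quad|\Delta'|=n}{\Delta,\Delta'\vdash\Up n:\Delta}\qquad
\ru{\Delta\vdash\theta:\Delta'\quad\Delta';\Psi\vdash A:\ty\quad\Delta;\ms\theta\Psi\vdash M:\ms\theta A}{\Delta\vdash(\theta,M):\Delta',\Psi\triangleright A}
\end{gather*}
\caption{Formation rules}\label{fig:typing}
\end{figure}

Contexts $A_1,\dots,A_n$ and $A_1',\dots,A_n'$ are \emph{equal} over $\Delta$, written $\equiv$, if both are well formed and $\Delta;A_1,\dots,A_{i-1}\vdash A_i\equiv A_i':\ty$ for all $i$. The \emph{conversion rules} apply to typings and to equations. Type conversion replaces a classifier $F$ by $F'$ if $\Theta\vdash F\equiv F':s$. Context conversion replaces an ordinary context, on the left or as a domain, by an equal one. We write $\Theta\vdash F\equiv F'$ if this equation holds at some sort.

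The signature $\Sigma$ assigns kinds to constants. We assume throughout that it is \emph{closed}: for well-formed $\Theta=\Delta;\Gamma$ and $\Theta'$, and $f:\Theta\to\Theta'$,
\[
\Theta\vdash\Sigma(a):\kd\qquad\text{and}\qquad\Theta\vdash\cl f\Sigma(a)\equiv\Sigma(a):\kd .
\]
The appendix verifies this for ordinary LF signatures.

\subsection{Definitional equality}\label{sec:eq}

The judgement $\Theta\vdash t\equiv t':T$ is generated by the laws of Figure~\ref{fig:laws}, reflexivity on typed phrases, symmetry, transitivity, conversion and congruence. The congruence rule for a constructor is its formation rule with equations in place of the typings of the immediate subphrases; for $\Pi$ this includes $\Theta\vdash A\equiv A':\ty$. Its conclusion has the context and classifier of the left side.

\begin{figure}[htbp]\small
\emph{Propagation.} Each law has the further premise $f:\Theta\to\Theta'$, with $f=\theta$ in P7.
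\[
\begin{array}{lll}
\text{P1}&\cl fc\equiv c:\cl fT&\Theta'\vdash c:T\\
&&\text{$c$ is $\ty$ or $a$, or $f=\theta$ and $c$ is $x_n$ or $\up n$}\\
\text{P2}&\cl f(\Pi A.F)\equiv\Pi\cl fA.\cl{f^+}F:s&\Theta',A\vdash F:s\\
\text{P3}&\cl f(\lambda M)\equiv\lambda\cl{f^+}M:\Pi\cl fA.\cl{f^+}B&\Theta',A\vdash M:B,\quad\Theta',A\vdash B:\ty\\
\text{P4}&\cl f(E\,N)\equiv\cl fE\;\cl fN:F_{f,N}&\Theta'\vdash E:\Pi A.F,\quad\Theta'\vdash N:A\\
\text{P5}&\cl f(g,M)\equiv(\cl fg,\cl fM):\cl fT&\Theta'\vdash(g,M):T\\
\text{P6}&\cl f\cl gt\equiv\cl{\cl fg}t:\cl{\cl fg}T&g:\Theta'\to\Theta'',\quad\Theta''\vdash t:T\\
\text{P7}&\ms\theta\es\sigma t\equiv\es{\ms\theta\sigma}\ms\theta t:\es{\ms\theta\sigma}\ms\theta T&\sigma:\Theta'\to\Theta'',\quad\Theta''\vdash t:T
\end{array}
\]
Here $F_{\sigma,N}=\es{\sigma,\es\sigma N}F$ and $F_{\theta,N}=\es{\up0,\ms\theta N}\ms\theta F$. In P6, $f$ and $g$ have the same level, and at the meta-level the conclusion has the ordinary context $\ms{\ms fg}\Psi$ in place of $\ms f\ms g\Psi$.

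\medskip
\emph{Reduction.} Each law exists at both levels, and $t$ is an expression or a substitution of that level.
\[
\begin{array}{lll}
\text{R1}&\cl{\p0}t\equiv t:T&\Theta\vdash t:T\\
\text{R2}&\cl f\p0\equiv f:T&\Theta\vdash f:T\\
\text{R3}&\cl{f,M}v_1\equiv M:\cl fA&\text{the formation premises of $(f,M)$, with }\Theta\vdash M:\cl fA\\
\text{R4}&\cl{f,M}\p{n+1}\equiv\cl f\p n:T&\Theta\vdash(f,M):T,T'\quad\text{with }|T'|=n+1\\
\text{R5}&\cl{\p n}\p m\equiv\p{n+m}:T&\Theta\vdash\p{n+m}:T\\
\text{R6}&v_{n+1}\equiv\cl{\p1}v_n:A&\Theta\vdash v_{n+1}:A
\end{array}
\]
\emph{$\beta$-reduction and extensionality.}
\[
\begin{array}{lll}
\beta&(\lambda M)\,N\equiv\es{\up0,N}M:\es{\up0,N}B&\Theta,A\vdash M:B,\quad\Theta,A\vdash B:\ty,\quad\Theta\vdash N:A\\
\text{E1}&M\equiv\lambda((\es{\up1}M)\,x_1):\Pi A.B&\Theta\vdash M:\Pi A.B\\
\text{E2}&\p n\equiv(\p{n+1},v_{n+1}):T&\Theta\vdash\p n:T\quad\text{with $T$ nonempty}
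\end{array}
\]
\caption{The laws, with the conclusion in $\Theta$ on the left and the premises on the right}\label{fig:laws}
\end{figure}

Let us compare this with the rules printed in \cite{AP}. Context conversion is not listed there, but the validity theorem \cite[Theorem~4]{AP} is false without it. Indeed, for $a:\ty$, law R1 gives $\cdot\,;a\vdash\ms{\Up0}x_1\equiv x_1:\es{\up1}a$, while the left side could only be typed in contexts of the form $\ms{\Up0}\Psi$. Well-formed signatures are not defined there, and closedness is the weakest possible reading: validity and inversion, applied to the typing of $a$ and to P1, imply it.

The other differences are minor. Some printed laws have the formation premises of a phrase where we write its typing. The two forms are interderivable by Lemmas~\ref{lem:wf} and~\ref{lem:gen}, whose proofs apply to both. We also correct three misprints: the classifier of P4 for $\theta$, and the context of one premise in each of the law for $\es\sigma a$ and the congruence rule for pairs.

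\subsection{Properties}

We first collect the standard facts. We then turn to $\rw$ and to injectivity.

\begin{lemma}[Layers and contexts]\label{lem:wf}\mbox{}
\begin{enumerate}
\item An expression in a typing or an equation is a term classified by a type, a type classified by a kind, or a kind classified by $\kd$. In particular, its layer determines the only sort that can classify it.
\item All prefixes of the contexts and meta-contexts in a typing, or in a $\mathsf{ctx}$ or $\mathsf{mctx}$ judgement, are well formed.
\end{enumerate}
\end{lemma}
\begin{proof}
Each by induction on derivations. The only step that is not immediate is that $\ms\theta\Psi$ has well-formed prefixes if $\Psi$ has. For this, apply the closure rule to each entry and convert $\ms\theta\ty$ to $\ty$ by P1.
\end{proof}

\begin{lemma}[Generation]\label{lem:gen}
Up to conversion of its conclusion, every typing ends with a formation rule. Moreover:
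\begin{enumerate}
\item For a closure $\cl ft$, we may assume that the premise for $t$ also ends with a formation rule.
\item For a shift or a pair, we may assume that the conversion leaves the domain unchanged.
\end{enumerate}
\end{lemma}
\begin{proof}
Equality of well-formed contexts is an equivalence relation, by induction on their length and context conversion. So conversions can be composed and reversed, and we obtain the first claim by collecting the final conversions of a derivation.

For (1), a conversion of the premise for $t$ can be moved below the closure rule. By congruence and P1, $T\equiv T'$ gives $\cl fT\equiv\cl fT'$, and $\Psi\equiv\Psi'$ gives $\ms\theta\Psi\equiv\ms\theta\Psi'$. If $f=\sigma$, a change of context is absorbed by converting the domain of $\sigma$.

For (2), only ordinary domains can be converted, and they are compared entry by entry. If $\Psi',A'\equiv\Psi,A$, the premises $\sigma:\Psi'$ and $M:\es\sigma A'$ convert to $\sigma:\Psi$ and $M:\es\sigma A$. If $\Psi'\equiv\Psi$, the context $\Psi',\Gamma$ of a shift is equal to $\Psi,\Gamma$.
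\end{proof}

From now on we move silently between equal contexts, and between $\cl f s$ and $s$. We need four calculations, familiar from categories with families \cite{Dybjer}. They use only the rules and the two lemmas above. Note first that $f:\Theta\to\Theta'$ and $\Theta'\vdash A:\ty$ give
\[
f^+:(\Theta,\cl fA)\to(\Theta',A),
\]
since $x_1:\es{\up1}\es\sigma A\equiv\es{\es{\up1}\sigma}A$ by P6. Also, if $\Theta\vdash A:\ty$ and $\Theta\vdash N:A$, then $(\up0,N):\Theta\to(\Theta,A)$ by R1. Now let $F$ be classified by a sort, and let the substitutions below be typed and composable. Then
\begin{gather}
\cl{f,M}\cl{\p1}F\equiv\cl fF,\qquad
\cl{\p1}\cl{\p n}F\equiv\cl{\p{n+1}}F,\qquad
\ms\theta\es{\up n}F\equiv\es{\up n}\ms\theta F,\tag{C1}\\
\es{\tau,N}\es{\sigma^+}F\equiv\es{\es\tau\sigma,N}F,\tag{C2}\\
\cl f\es{\up0,N}F\equiv F_{f,N}\equiv\es{\up0,\cl fN}\cl{f^+}F,\tag{C3}\\
\es{\up1,x_1}F\equiv F\qquad\text{in $\Theta,A$, if }\Theta,A\vdash F:s.\tag{C4}
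\end{gather}
The three equations C1 follow by P6, R4, R2, by P6, R5, and by P7, P1, respectively. For C2, use P6 and
\[
\es{\tau,N}\sigma^+\equiv(\es{\tau,N}\es{\up1}\sigma,\ \es{\tau,N}x_1)\equiv(\es\tau\sigma,N),
\]
which holds by P5, then P6, R4, R2 in the first component and R3 in the second. For C3 with $f=\sigma$, use P6, P5, R2 on the left and C2, R1 on the right. With $f=\theta$, use P7, P5, P1. Finally, C4 follows from E2 and R1. Equations about meta-closures of types extend entry by entry to contexts.

By induction on $n$, using generation and C1, the typings of variables in well-formed contexts are, up to conversion, exactly
\begin{equation}
\Delta;\Gamma\vdash x_n:\es{\up n}A\qquad\text{and}\qquad
\Delta;\ms{\Up n}\Psi\vdash X_n:\ms{\Up n}B,\tag{V}
\end{equation}
where $A$ and $\Psi\triangleright B$ are the $n$-th entries from the right of $\Gamma$ and $\Delta$. Equal contexts give equal types $\es{\up n}A$, so the type of $x_n$ in a given context is unique up to $\equiv$.

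\begin{theorem}[Validity]\label{thm:val}\mbox{}
\begin{enumerate}
\item If $\Theta\vdash E:F$ or $\Theta\vdash E\equiv E':F$, then $F=\kd$ or $\Theta\vdash F:s$ for some $s$.
\item If $\Theta\vdash t\equiv t':T$, then $\Theta\vdash t:T$ and $\Theta\vdash t':T$.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove both by induction on the derivation. For a formation rule, the classifier of the conclusion is typed by formation rules from the premises and the induction hypothesis. For $a$ we use closedness, and for an application we first obtain $\Theta,A\vdash F:s$ from $\Theta\vdash\Pi A.F:s$ by generation. The conversion and equivalence rules follow from the induction hypothesis.

For a congruence, the formation rule types the left side. It also types the right side, since the contexts and classifiers required there differ from those on the left by equal subphrases, and so are equal by congruence.

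For a law, the classifiers in the premises are well formed by the induction hypothesis. We decompose the premises by generation where necessary, and build both sides and the stated classifier by formation rules. The table lists the conversions needed to do so and to reach the stated context and classifier.
\begin{center}
\begin{tabular}{ll}
Law & Conversions\\\hline
P1 & closedness for $a$; V and C1 for $x_n$\\
P3 & P2 on $\Pi A.B$\\
P4 & P2 on $\Pi A.F$, and C3\\
P5 & P6 (one level) or P7 (mixed levels) on the type and context of $M$\\
P6, P7, R1 & the same law on the classifier and the context\\
R3 & C1\\
E2 & V\\
P2, R2, R4, R5, R6, $\beta$ & none beyond the typings of $f^+$ and $(\up0,N)$
\end{tabular}
\end{center}
This leaves E1. If $\Theta\vdash M:\Pi A.B$, then by P2 the term $(\es{\up1}M)\,x_1$ has type $\es{\up0,x_1}\es{(\up1)^+}B$ in $\Theta,A$. By C2, R1 and C4 we get
\begin{equation}\label{eq:eta}
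\Theta,A\vdash(\es{\up1}M)\,x_1:B,
\end{equation}
and the rule for $\lambda$ applies.
\end{proof}

We come to the central definition. For arbitrary phrases, typed or not, define \emph{replacement} by
\[
t\rw t'\quad\text{iff}\quad\text{for all $\Theta$ and $T$, }\ \Theta\vdash t:T\ \text{ implies }\ \Theta\vdash t\equiv t':T .
\]
By validity, $t'$ then has every typing that $t$ has. If $t$ has no typing, for instance because it violates the layers, then $t\rw t'$ holds vacuously.

\begin{lemma}[Replacement]\label{lem:rw}\mbox{}
\begin{enumerate}
\item The relation $\rw$ is reflexive, transitive, and compatible with every constructor.
\item If $t\equiv t'$ is an instance of one of the equations P1--P7 or R1--R6, with no premise assumed, then $t\rw t'$.
\item Law R1 and the ordinary law P6 also hold backwards: $t\rw\cl{\p0}t$ and $\es{\es\sigma\tau}t\rw\es\sigma\es\tau t$.
\end{enumerate}
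\end{lemma}
\begin{proof}
(1) Reflexivity is a rule, and transitivity follows from validity. For compatibility, let $t\rw t'$ and consider a typing of a phrase with immediate subphrase $t$. Generation gives a typing of $t$ (by Lemma~\ref{lem:wf} if $t$ is the domain of a $\Pi$), hence an equation $t\equiv t'$. Apply the congruence rule and convert back.

(2) The premise of R6 is the typing of its left side. Every other left side is a closure $\cl fu$. By generation, we may assume that its typing ends with the closure rule, that the typing of $u$ ends with a formation rule, and that so does the typing of $f$ if $f$ is a shift or a pair. These rules supply the premises of the law. The proof of Theorem~\ref{thm:val} converts this very typing of $\cl fu$ to the context and classifier stated in the law. Reversing that conversion gives the required equation.

(3) The premise of R1 is the typing of $t$. From a typing of $\es{\es\sigma\tau}t$, two uses of generation give the premises of P6, at the right classifier. In both cases we conclude by symmetry.
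\end{proof}

We call the backward rules R1$^-$ and P6$^-$. We can now calculate on raw phrases:
\begin{gather}
\cl{f,M}v_{m+1}\rw\cl fv_m,\tag{D1}\\
\cl{\p n}v_m\rw v_{n+m},\tag{D2}\\
\es{\tau,N}\es{\sigma^+}E\rw\es{\es\tau\sigma,N}E.\tag{D3}
\end{gather}
For D1, use R6, P6, R4, R2. For D3, repeat the steps of C2. For D2, laws R6, P6, R5 give $\cl{\p n}v_{m+1}\rw\cl{\p{n+1}}v_m$, so we may assume $m=1$. In a typing of $\cl{\p n}v_1$ the domain of $\p n$ is nonempty. Hence $\cl{\p n}v_1\rw\cl{\p{n+1},v_{n+1}}v_1\rw v_{n+1}$ by E2 and R3.

\begin{theorem}[Injectivity of products]\label{thm:inj}
If $\Theta\vdash\Pi A.F\equiv\Pi A'.F':G$, then $\Theta\vdash A\equiv A':\ty$ and $\Theta,A\vdash F\equiv F'$.
\end{theorem}
\begin{proof}
Define a partial function $\pi$, which finds a product beneath closures, by
\[
\pi(\Pi A.F)=(A,F),\qquad\pi(\cl fE)=(\cl fA,\cl{f^+}F)\quad\text{if }\pi(E)=(A,F).
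\]
It is undefined otherwise, and in particular on all terms. Induction on $E$, with generation and the typing of $f^+$, shows:
\begin{equation}\label{eq:pi}
\text{if $\Theta\vdash E:G$ and $\pi(E)=(A,F)$, then $\Theta\vdash A:\ty$ and $\Theta,A\vdash F:s$ for some $s$.}
\end{equation}
We prove by induction on $\Theta\vdash E\equiv E':G$ that either $\pi$ is undefined on both sides, or $\pi(E)=(A,F)$ and $\pi(E')=(A',F')$ with $\Theta\vdash A\equiv A':\ty$ and $\Theta,A\vdash F\equiv F'$.

Reflexivity follows from \eqref{eq:pi}. Symmetry, transitivity and conversion follow from the induction hypothesis and context conversion. For the congruence of $\Pi$, the claim is given by the premises. For the congruence of closures, use the induction hypothesis and congruence, noting that $f\equiv g$ gives $f^+\equiv g^+$. In P2 the two sides have the same value under $\pi$. In all remaining rules except P6, P7 and R1, $\pi$ is undefined on both sides.

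In those three laws, $\pi$ is defined on either side exactly when it is defined on $t$, say $\pi(t)=(A,F)$. The two components of the left side are typed, by validity and \eqref{eq:pi}, so we may rewrite them with $\rw$. The law itself takes the first component to that of the right side. It does the same for the second component if only meta-substitutions are involved, since $\theta^+=\theta$. Otherwise we have
\begin{align*}
\es{\sigma^+}\es{\tau^+}F&\rw\es{(\es\sigma\tau)^+}F&&\text{by D3, P6$^-$,}\\
\ms\theta\es{\sigma^+}F&\rw\es{(\ms\theta\sigma)^+}\ms\theta F&&\text{by P7, P5, P7, P1,}\\
\es{(\up0)^+}F&\rw\es{\up1,x_1}F\equiv F&&\text{by R2, C4.}\qedhere
\end{align*}
\end{proof}

\begin{corollary}[$\beta$-replacement]\label{cor:beta}
$(\lambda M)\,N\rw\es{\up0,N}M$.
\end{corollary}
\begin{proof}
By generation, we may assume that the redex has classifier $\es{\up0,N}F$, where $\Theta\vdash\lambda M:\Pi A.F$ and $\Theta\vdash N:A$. By generation again, $\Theta,A'\vdash M:B$ and $\Theta,A'\vdash B:\ty$ with $\Pi A'.B\equiv\Pi A.F$. Injectivity gives $N:A'$ and $\es{\up0,N}B\equiv\es{\up0,N}F$. Apply the law $\beta$ and convert.
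\end{proof}

\section{Soundness of Evaluation and Algorithmic Equality}

The algorithms of \cite{AP} work on the following classes of phrases.
\[
\begin{array}{llcl}
\text{Weak head normal forms}&W&::=&\ty\mid\re(\Pi A.F)\mid\re(\lambda M)\mid H\\
\text{Neutral forms}&H&::=&a\mid x_n\mid\es\rho X_n\mid H\,L\\
\text{Closures}&L&::=&x_n\mid\re E\\
\text{Environments}&\rho&::=&\up n\mid(\rho,L)\mid\es{\up n}\rho\\
\text{Meta-environments}&\eta&::=&\Up n\mid(\eta,M)
\end{array}
\]

\subsection{Weak head evaluation}

Figure~\ref{fig:eval} shows the evaluator. We have added the second clause, for a case that \cite{AP} omits. Each call has an evident \emph{reading} as a phrase, and the next theorem says that a reading may be replaced by the result of the call.

\begin{figure}[htbp]\small
\[
\begin{array}{lcl@{\qquad}l}
\fn{Env}\Up m\;\Up n&=&\Up{m+n}&\text{R5}\\
\fn{Env}(\eta,M)\;\Up0&=&(\eta,M)&\text{R2}\\
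\fn{Env}(\eta,M)\;\Up{n+1}&=&\fn{Env}\eta\;\Up n&\text{R4}\\
\fn{Env}\eta\;(\theta,M)&=&(\fn{Env}\eta\;\theta,\ \ms\eta M)&\text{P5}\\
\fn{Env}\eta\;(\ms\theta\theta')&=&\fn{Env}(\fn{Env}\eta\;\theta)\;\theta'&\text{P6}\\[1ex]
\fn{env}(\es{\up k}\rho)\;\eta\;\sigma&=&\es{\up k}(\fn{env}\rho\;\eta\;\sigma)&\text{P6}^-\\
\fn{env}\rho\;\eta\;\up0&=&\rho&\text{R2}\\
\fn{env}\up k\;\eta\;\up n&=&\up{k+n}&\text{R5}\\
\fn{env}(\rho,L)\;\eta\;\up{n+1}&=&\fn{env}\rho\;\eta\;\up n&\text{R4}\\
\fn{env}\rho\;\eta\;(\sigma,M)&=&(\fn{env}\rho\;\eta\;\sigma,\ \re M)&\text{P5, P5}\\
\fn{env}\rho\;\eta\;(\es\sigma\tau)&=&\fn{env}(\fn{env}\rho\;\eta\;\sigma)\;\eta\;\tau&\text{P7, P6}\\
\fn{env}\rho\;\eta\;(\ms\theta\sigma)&=&\fn{env}\rho\;(\fn{Env}\eta\;\theta)\;\sigma&\text{P6}\\[1ex]
\fn{Lookup}\Up n\;X_m&=&X_{n+m}&\text{D2}\\
\fn{Lookup}(\eta,E)\;X_1&=&E&\text{R3}\\
\fn{Lookup}(\eta,E)\;X_{m+1}&=&\fn{Lookup}\eta\;X_m&\text{D1}\\[1ex]
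\fn{lookup}\up n\;x_m&=&x_{n+m}&\text{D2}\\
\fn{lookup}(\rho,L)\;x_1&=&L&\text{R3}\\
\fn{lookup}(\rho,L)\;x_{m+1}&=&\fn{lookup}\rho\;x_m&\text{D1}\\
\fn{lookup}(\es{\up n}\rho)\;x_m&=&\sh n(\fn{lookup}\rho\;x_m)&\text{P6}^-\\[1ex]
\sh nx_m&=&x_{n+m}&\text{D2}\\
\sh n(\re E)&=&\es{\es{\up n}\rho}\ms\eta E&\text{P6}\\
\sh na&=&a&\text{P1}\\
\sh n(\es\rho X_m)&=&\es{\es{\up n}\rho}X_m&\text{P6}\\
\sh n(H\,L)&=&(\sh nH)\,(\sh nL)&\text{P4}\\[1ex]
\fn{whnf}x_m&=&x_m&\\
\fn{whnf}\re c&=&c\qquad(c\text{ a sort or a constant})&\text{P1, P1}\\
\fn{whnf}\re x_m&=&\fn{whnf}(\fn{lookup}\rho\;x_m)&\text{P1}\\
\fn{whnf}\es\rho\ms{\Up0}X_m&=&\es\rho X_m&\text{R1}\\
\fn{whnf}\re X_m&=&\fn{whnf}\es\rho\ms{\Up0}(\fn{Lookup}\eta\;X_m)\quad(\eta\neq\Up0)&\text{R1}^-\\
\fn{whnf}\re E&=&\re E\qquad(E\text{ a $\Pi$ or a $\lambda$})&\\
\fn{whnf}\re(E\,N)&=&(\fn{whnf}\re E)\mathbin@\re N&\text{P4, P4}\\
\fn{whnf}\re\es\sigma E&=&\fn{whnf}\es{\fn{env}\rho\;\eta\;\sigma}\ms\eta E&\text{P7, P6}\\
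\fn{whnf}\re\ms\theta E&=&\fn{whnf}\es\rho\ms{\fn{Env}\eta\;\theta}E&\text{P6}\\[1ex]
\re(\lambda M)\mathbin@L&=&\fn{whnf}\es{\rho,L}\ms\eta M&\text{P3, P3, $\beta$, D3, R1}\\
H\mathbin@L&=&H\,L&
\end{array}
\]
\caption{The evaluator, with the replacement steps that justify each clause}\label{fig:eval}
\end{figure}

\begin{theorem}[Subject reduction]\label{thm:sr}
In the calculus of Section~\ref{sec:calc}, each of the following holds whenever its right side is defined.
\begin{align*}
\ms\eta\theta&\rw\fn{Env}\eta\;\theta & \re\sigma&\rw\fn{env}\rho\;\eta\;\sigma\\
\ms\eta X_m&\rw\fn{Lookup}\eta\;X_m & \es\rho x_m&\rw\fn{lookup}\rho\;x_m\\
\es{\up n}L&\rw\sh nL & \es{\up n}H&\rw\sh nH\\
L&\rw\fn{whnf}L & W\,L&\rw W\mathbin@L
\end{align*}
\end{theorem}
\begin{proof}
The left sides are the readings, with one refinement: we read $\fn{env}\rho\;\eta\;\up n$ as $\es\rho\up n$. This strengthens the claim, because $\re\up n\rw\es\rho\up n$ by P1.

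We argue by induction on the computation. In each clause of Figure~\ref{fig:eval}, the listed steps rewrite the reading of the left side to the right side, with every call there replaced by its reading. (Where such a call is $\mathsf{env}$ at a shift, add a step P1 if needed. The phrase $\re\kd$ has no typing, so that case is vacuous.) The steps belong to $\rw$ by Lemma~\ref{lem:rw} and Corollary~\ref{cor:beta}. By the induction hypothesis and compatibility, we then replace the readings of the calls by their results, innermost first.
\end{proof}

The six statements of \cite[Theorem~5]{AP} follow by unfolding $\rw$, since their hypotheses type the corresponding readings by the closure and application rules.

\subsection{Algorithmic equality}

The algorithm has three judgements: $H\aln H'$ for neutral forms, $W\alw W'$ for weak head normal forms, and $e\alr e'$ for shifted environments $e=\es{\up k}\rho$. In \cite{AP} there are three rules for abstractions and three for pairs. We state each group as one rule, using the following partial operations.
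\[
\begin{array}{l@{\qquad}l}
\mathsf{body}(\re(\lambda M))=\fn{whnf}\es{\rho^+}\ms\eta M & \mathsf{body}(H)=(\sh1H)\,x_1\\
\mathsf{tl}(\es{\up k}(\rho,L))=\es{\up k}\rho & \mathsf{tl}(\es{\up k}\up n)=\es{\up k}\up{n+1}\\
\mathsf{hd}(\es{\up k}(\rho,L))=\fn{whnf}(\sh kL) & \mathsf{hd}(\es{\up k}\up n)=x_{k+n+1}
\end{array}
\]
A rule applies only if all calls in its premises are defined.
\begin{gather*}
\ru{}{a\aln a}\qquad\ru{}{x_m\aln x_m}\qquad
\ru{\es{\up0}\rho\alr\es{\up0}\rho'}{\es\rho X_m\aln\es{\rho'}X_m}\qquad
\ru{H\aln H'\quad\fn{whnf}L\alw\fn{whnf}L'}{H\,L\aln H'\,L'}\\[1.5ex]
\ru{}{s\alw s}\qquad\ru{H\aln H'}{H\alw H'}\qquad
\ru{\mathsf{body}(W)\alw\mathsf{body}(W')}{W\alw W'}\ \text{($W$ or $W'$ a $\lambda$-closure)}\\[1.5ex]
\ru{\fn{whnf}\re A\alw\fn{whnf}\es{\rho'}\ms{\eta'}A'\qquad
\fn{whnf}\es{\rho^+}\ms\eta G\alw\fn{whnf}\es{\rho'^+}\ms{\eta'}G'}
{\re(\Pi A.G)\alw\es{\rho'}\ms{\eta'}(\Pi A'.G')}\\[1.5ex]
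\ru{k+n=k'+n'}{\es{\up k}\up n\alr\es{\up{k'}}\up{n'}}\qquad
\ru{\es{\up{k+n}}\rho\alr e'}{\es{\up k}\es{\up n}\rho\alr e'}\qquad
\ru{e\alr\es{\up{k+n}}\rho}{e\alr\es{\up k}\es{\up n}\rho}\\[1.5ex]
\ru{\mathsf{tl}(e)\alr\mathsf{tl}(e')\quad\mathsf{hd}(e)\alw\mathsf{hd}(e')}{e\alr e'}\ \text{($e$ or $e'$ a shifted pair)}
\end{gather*}
The conclusion $H\alw H'$ is misprinted as $H\alw H$ in \cite{AP}.

\begin{theorem}[Soundness of algorithmic equality]\label{thm:sound}
In the calculus of Section~\ref{sec:calc}, with context conversion and a closed signature, the following hold for every $\Theta=\Delta;\Gamma$.
\begin{enumerate}
\item If $H\aln H'$, $\Theta\vdash H:F$ and $\Theta\vdash H':F'$, then $\Theta\vdash F\equiv F'$ and $\Theta\vdash H\equiv H':F$.
\item If $W\alw W'$, $\Theta\vdash W:F$ and $\Theta\vdash W':F$, then $\Theta\vdash W\equiv W':F$.
\item Let $e=\es{\up k}\rho$ and $e'=\es{\up{k'}}\rho'$. If $e\alr e'$, $\Theta\vdash e:\Psi$ and $\Theta\vdash e':\Psi$, then $\Theta\vdash e\equiv e':\Psi$.
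\end{enumerate}
\end{theorem}
\begin{proof}
Write $t\approx t'$ if every common typing of $t$ and $t'$ yields the equation $t\equiv t'$. Parts (2) and (3) claim $W\approx W'$ and $e\approx e'$. Since $\rw$ preserves typings,
\begin{equation}\label{eq:back}
t\rw u,\quad t'\rw u'\quad\text{and}\quad u\approx u'\qquad\text{imply}\qquad t\approx t'.
\end{equation}
We prove the three parts together by induction on the algorithmic derivation. By \eqref{eq:back} and Theorem~\ref{thm:sr}, the induction hypothesis for a premise $\fn{whnf}L\alw\fn{whnf}L'$ gives $L\approx L'$.

\smallskip\noindent\emph{Constants and variables.}
By generation and V, the classifiers of $a$ and $x_m$ are unique up to $\equiv$. The equation holds by reflexivity.

\smallskip\noindent\emph{Meta-variables.}
Let $\Psi\triangleright B$ be the $m$-th entry of $\Delta$. By generation and V, both $\rho$ and $\rho'$ have domain $\ms{\Up m}\Psi$, and $F\equiv\es\rho\ms{\Up m}B$ and $F'\equiv\es{\rho'}\ms{\Up m}B$. The induction hypothesis, R1$^-$ and \eqref{eq:back} give $\rho\approx\rho'$, hence $\rho\equiv\rho'$. Both claims follow by congruence.

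\smallskip\noindent\emph{Applications.}
By generation, $H:\Pi A.G$, $L:A$ and $F\equiv\es{\up0,L}G$, and likewise with primes. The induction hypothesis gives $\Pi A.G\equiv\Pi A'.G'$ and $H\equiv H'$. By injectivity, $A\equiv A'$ and $G\equiv G'$. Thus $L'$ also has type $A$, and $L\approx L'$ gives $L\equiv L':A$. Both claims follow by congruence.

\smallskip\noindent\emph{Sorts and neutral forms.}
Use reflexivity and part (1), respectively.

\smallskip\noindent\emph{Abstractions.}
One of $W,W'$ rewrites by P3 to an abstraction. By generation we may therefore assume $F=\Pi A.B$ with $B$ a type, so that $W$ and $W'$ are terms. Theorem~\ref{thm:sr} gives
\[
(\es{\up1}W)\,x_1\rw\mathsf{body}(W),
\]
by the statement for $\mathsf{shift}$ if $W$ is neutral, and by P6 and the statement for $@$ otherwise. The same holds for $W'$. By the induction hypothesis and \eqref{eq:back}, $(\es{\up1}W)\,x_1\approx(\es{\up1}W')\,x_1$. By \eqref{eq:eta}, both terms have type $B$ in $\Theta,A$, so they are equal there. Congruence for $\lambda$ and E1 give $W\equiv W'$.

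\smallskip\noindent\emph{Products.}
By P2, $W\rw\Pi A_1.G_1$ with $A_1=\re A$ and $G_1=\es{\rho^+}\ms\eta G$, and likewise with primes. The induction hypothesis gives $A_1\approx A_1'$ and $G_1\approx G_1'$. Both products have classifier $F$. By generation and Lemma~\ref{lem:wf}, we may assume $F=s$, where $\Theta,A_1\vdash G_1:s$ and $\Theta,A_1'\vdash G_1':s$. Then $A_1$ and $A_1'$ are both classified by $\ty$, so they are equal. By context conversion $\Theta,A_1\vdash G_1':s$, so $G_1\equiv G_1'$. Conclude by congruence.

\smallskip\noindent\emph{Shifts.}
The first three rules for $\alr$ follow from \eqref{eq:back}, because $\es{\up k}\up n\rw\up{k+n}$ and $\es{\up k}\es{\up n}\rho\rw\es{\up{k+n}}\rho$ by R5 and P6.

\smallskip\noindent\emph{Pairs.}
If $e$ is a shifted pair, then $e\rw(\mathsf{tl}(e),\mathsf{hd}(e))$ by P5 and Theorem~\ref{thm:sr}. At least one side is of this form, so by generation $\Psi=\Psi_0,A$. If $e=\es{\up k}\up n$, then E2 applies at this nonempty domain, and with R5 it gives
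\[
e\equiv\up{k+n}\equiv(\up{k+n+1},x_{k+n+1})\equiv(\es{\up k}\up{n+1},x_{k+n+1}).
\]
In either case $\Theta\vdash e\equiv(\mathsf{tl}(e),\mathsf{hd}(e)):\Psi_0,A$, and likewise for $e'$. By validity and generation, both tails have domain $\Psi_0$, and the heads have types $\es{\mathsf{tl}(e)}A$ and $\es{\mathsf{tl}(e')}A$. The tails are equal by the induction hypothesis. Hence the heads have a common type, and they are equal by the induction hypothesis too. Congruence for pairs gives $e\equiv e'$.
\end{proof}

\section{Conclusion}

We have proved subject reduction and soundness of algorithmic equality for Abel and Pientka's calculus, with context conversion and over a closed signature. The proof still needs validity and injectivity of products. It needs no typed invariant for the evaluator, and a single generation lemma takes the place of the inversion theorem.

The proof of Theorem~\ref{thm:sr} applies unchanged to any evaluator whose clauses are chains of the same replacement steps. Termination, completeness and the correctness of the bidirectional type checker are not proved in \cite{AP}, and we have not addressed them.

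\appendix
\section{Closed Signatures}

\begin{lemma}[Ordinary signatures are closed]
Let $\Sigma=a_1{:}K_1,\dots,a_r{:}K_r$. Suppose that each $K_i$ contains no closures, and that $\cdot\,;\cdot\vdash K_i:\kd$ is derivable using only earlier constants. Then $\Sigma$ is closed.
\end{lemma}
\begin{proof}
Consider the \emph{guarded} calculus, in which the formation rule for $a$ has the extra premise $\Theta\vdash\Sigma(a):\kd$, and P1 for $a$ has the extra premise $\Theta\vdash\cl f\Sigma(a)\equiv\Sigma(a):\kd$. These premises replace the two uses of closedness in Theorem~\ref{thm:val}. So everything up to D1--D3 holds in the guarded calculus with no assumption on $\Sigma$, except that $\cl fa\rw a$ requires the kind of $a$ to be closed there.

We show by induction on $i$ that $K=K_i$ is closed in the guarded calculus. The guards of the earlier constants are derivable, so $\cdot\,;\cdot\vdash K:\kd$ holds there. By generation, $K$ has no meta-variables and no free variables. Pushing $f$ inwards by P1--P4 gives $\cl fK\rw K$. Indeed, a substitution that has been lifted at least $j$ times rewrites $x_j$ to itself, by induction on $j$, using $\es{\sigma^+}x_1\rw x_1$, $\es{\sigma^+}x_{j+1}\rw\es{\up1}\es\sigma x_j$ and D2.

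For well-formed $\Delta;\Gamma$ we have $\Delta;\Gamma\vdash\es{\up{|\Gamma|}}\ms{\Up{|\Delta|}}K:\kd$, and hence $\Delta;\Gamma\vdash K:\kd$. So $\cl fK$ is typed whenever $f$ goes between well-formed contexts, and it is then equal to $K$. This completes the induction. All guards are now redundant, so the guarded calculus derives the same judgements as the original one.
\end{proof}

\end{document}
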